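# How Much Can a Counterfactual Hide from Realizable Experiments?

Claude

*Autonomous unpublished manuscript*

## Abstract

Raghavan and Bareinboim (2025) determined which counterfactual distributions can be sampled when each causal mechanism runs at most once per unit. This leaves open how close an agent can get to the remaining distributions with unlimited adaptive experiments. We study that question for un-nested queries over variables with $d$ values, in the worst case over the experimental data. We measure what the data leave undetermined by the sum of the tight upper bounds on the outcome probabilities, and write $\gamma$ for its growth exponent in $d$.

For every diagram, $\gamma$ lies between a flow value and a cut value that differ by a factor of at most two. For one treatment without confounding, it equals the flow value, which a linear program computes. In that case a few ordinary trial units attain the best worst-case overlap with the target, up to a factor independent of $d$. Under unrestricted confounding $\gamma$ equals the cut value, and for queries with two worlds the two values coincide. With three worlds, it is undecidable whether $\gamma$ equals the cut value. This holds for two treatments without confounding, and for one treatment with confounding confined to disjoint pairs of variables.

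## 1 Introduction

The Pearl Causal Hierarchy separates observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) distributions (Bareinboim et al., 2022). Raghavan and Bareinboim (2025), henceforth RB, showed that experiments reach part of $\mathcal L_3$. Their *counterfactual randomization* gives different children of a variable different inputs. The remaining obstacle is their *fundamental constraint of experimentation* (FCE), which allows one run of each mechanism per unit. With all randomizations available, a distribution is *realizable* exactly when no variable occurs in two versions among its counterfactual ancestors (RB, Cor. 3.7).

This criterion treats all non-realizable distributions alike, and it ignores confounding. RB (App. A) ask what realizable data imply for identification and bounding. A sequel characterizes exact identification from such data and bounds particular queries (Raghavan and Bareinboim, 2026). For given data, tight bounds can be found by polynomial programming (Zhang et al., 2022), and sometimes by linear programming (Bellot, 2026). Emadi (2026) constructs families of models whose $\mathcal L_3$ answers take many bits to describe given $\mathcal L_2$. To our knowledge, none of these works determines the amount of non-identification as a function of the diagram and the query.

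Our question is therefore the following: *after every realizable experiment has been performed, how many mutually exclusive answers can a counterfactual query still have?*

Our contributions, all for un-nested queries and a common domain size $d$, are these.

- In Sec. 2 we define the *hiding exponent* $\gamma$ and relate it to bounding and approximate sampling.
- In Sec. 3 we prove $\gamma_{\rm flow}\le\gamma\le\gamma_{\rm cut}\le2\gamma_{\rm flow}$ for every diagram (Thm. 3.2). We determine $\gamma$ exactly in three cases (Thm. 3.4).
- In Sec. 4 we derive two limits on how far RB's results can be extended.
  - For one treatment without confounding, a simple $\mathcal L_2$ sampler has optimal worst-case overlap up to a constant factor. This holds against agents with counterfactual randomization and unlimited units (Thm. 4.1).
  - RB's complete algorithm has no counterpart that determines $\gamma$ exactly (Thm. 4.2).

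| Treatments | Worlds | Confounding | Hiding exponent |
|---|---|---|---|
| any | two | any diagram | $\gamma_{\rm flow}=\gamma_{\rm cut}$; polynomial time |
| one | any | none | $\gamma_{\rm flow}$; polynomial time |
| any | any | all pairs | $\gamma_{\rm cut}$; NP-hard |
| two | three | none | "$\gamma=\gamma_{\rm cut}$?" is undecidable |
| one | three | disjoint pairs | "$\gamma=\gamma_{\rm cut}$?" is undecidable |

Proofs are in the appendices.

**Preliminaries.** A structural causal model $\mathcal M$ compatible with an acyclic diagram $\mathcal G$ generates each variable as $V\leftarrow f_V(\mathbf{Pa}_V,\mathbf U_V)$. Exogenous variables are mutually independent, and two mechanisms may share one only if $\mathcal G$ joins them by a bidirected edge. A *c-component* is a connected component of the bidirected edges. A diagram without such edges is *Markovian*.

A *query* $\mathbf W_\star$ is a finite set of potential responses $W_{\mathbf x}$, where $\mathbf x$ consists of constants and $W\notin\mathbf X$. Its *worlds* are the distinct regimes $\mathbf x$, counting the empty regime if it occurs. It has *one treatment* if every non-empty regime sets the same single variable $X$.

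All variables take values in $\mathbb Z_d=\{0,\dots,d-1\}$, with $d$ large enough to include the constants in the query. Constants in $O,\Omega,\Theta$ depend on $\mathcal G$ and $\mathbf W_\star$ but not on $d$. The *overlap* of two distributions is $\sum_{\mathbf w}\min\{P(\mathbf w),Q(\mathbf w)\}$, which is one minus their total variation distance.

## 2 What experiments leave undetermined

We give the agent every power that the FCE allows. It may use any almost surely finite number of independent units. On each unit it may run each mechanism at most once, at an input of its choice, and read the result. It may do so in any order and adapt to everything it has seen. This includes RB's maximal action set.

**Definition 2.1 (Indistinguishability).** Choose one input $a_V$ for each mechanism. The corresponding *run law* is the joint law of $(f_V(a_V,\mathbf U_V))_V$. Two models are *indistinguishable* if all their run laws agree. A *class* is an equivalence class of models compatible with $\mathcal G$. ■

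Counterfactual randomization samples any run law. Conversely, the law of an agent's transcript depends only on the class (Lemma B.1). A class thus represents all experimental knowledge.

**Definition 2.2 (Hiding exponent).** Let $\Delta_d$ be the largest number of models in one class whose distributions of $\mathbf W_\star$ have pairwise disjoint supports. Let
$$
\Lambda_d=\sup_{\text{classes }\mathcal C}\ \sum_{\mathbf w}\ \sup_{\mathcal M\in\mathcal C}P^{\mathcal M}(\mathbf W_\star=\mathbf w),
\qquad
\gamma=\limsup_{d\to\infty}\log_d\Lambda_d .\qquad ■
$$

The inner supremum is the tight upper bound on the probability of $\mathbf w$. The sum is the Shtarkov sum of the identified set (Shtarkov, 1987), and it equals one exactly when the distribution is identified. Clearly $\Delta_d\le\Lambda_d$.

**Proposition 2.3 (Approximate sampling).**

1. For each class there is a distribution $Q$ with overlap at least $1/\Lambda_d$ and $\mathrm{KL}(P\|Q)\le\log\Lambda_d$, for every target $P$ in the class.
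2. For each agent there is a model in which its output law $Q$ has overlap at most $1/\Delta_d$ with the target $P$, and $\mathrm{KL}(P\|Q)\ge\log\Delta_d$. ■

**Example 1 (Shared feature extractors).** An attribute $X$ of an application affects three extracted features $A,B,C$. Three screening models use two features each: $Y^1$ uses $(A,B)$, $Y^2$ uses $(B,C)$, and $Y^3$ uses $(C,A)$. An auditor wants $P(Y^1_{x_1},Y^2_{x_2},Y^3_{x_3})$ for three distinct values of $X$. This is not realizable.

Let $d=q^2$, and let each screening model report its two inputs. Take $a,b,c$ independent and uniform in $\mathbb Z_q$, and set
$$
A_x=a+\theta_3\mathbb 1[x=x_3],\qquad B_x=b+\theta_1\mathbb 1[x=x_2],\qquad C_x=c+\theta_2\mathbb 1[x=x_3].
$$
One run of an extractor gives a uniform value, whatever $\theta$ is. But the query equals $\big((a,b),(b+\theta_1,c),(c+\theta_2,a+\theta_3)\big)$, which reveals $\theta$. So $\Delta_d\ge d^{3/2}$.

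Without confounding this is optimal. The inequality of Finner (1992) gives $P(y^1,y^2,y^3)\le\sqrt{P(y^1)P(y^2)P(y^3)}$. The right side is determined by the class and sums to at most $d^{3/2}$. If the extractors share a confounder, we will see that the exponent rises to $2$. ■

## 3 Flows, cuts and the hiding exponent

Expand each potential response into a formal expression in the mechanisms, replacing intervened variables by their constants. The distinct non-constant subexpressions form a set $\mathcal N$ of *nodes*. These are the counterfactual ancestors of Correa et al. (2021).

Draw an edge to each node from the nodes that are its arguments. The members of $\mathbf W_\star$ are the *outputs*. The nodes with outermost mechanism $f_V$ are the *copies* of $V$, and form the set $\mathcal N_V$. A variable is *duplicated* if it has more than one copy. RB's criterion says that the query is realizable exactly when no variable is duplicated.

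A *selection* $\mathcal T\subseteq\mathcal N$ contains one copy of each variable that has any. It represents a choice of which copies to run. For $A\subseteq\mathcal N$, let $\rho(A)$ be the least number of nodes that meet every directed path from $A$ to an output, including paths of length zero. Define
$$
\mathcal P=\{\varphi\in\mathbb R_{\ge0}^{\mathcal N}:\ \varphi(A)\le\rho(A)\text{ for all }A\},\qquad \varphi(A)=\sum_{\nu\in A}\varphi_\nu .
$$
These are the rates at which nodes can simultaneously send flow to the outputs, when every node has capacity one.

**Definition 3.1 (Flow and cut values).**
$$
\gamma_{\rm flow}=\max_{\varphi\in\mathcal P}\min_{\mathcal T}\varphi(\mathcal N\setminus\mathcal T),
\qquad
\gamma_{\rm cut}=\min_{\mathcal T}\max_{\varphi\in\mathcal P}\varphi(\mathcal N\setminus\mathcal T)=\min_{\mathcal T}\rho(\mathcal N\setminus\mathcal T).\qquad ■
$$

Both values measure the flow from copies that were not run. They differ in whether the flow is chosen before or after the selection. The first maximizes $\sum_V\big(\varphi(\mathcal N_V)-\max_{\nu\in\mathcal N_V}\varphi_\nu\big)$ over network flows, so it is a linear program of polynomial size.

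**Theorem 3.2 (Flow–cut bounds).** For every diagram and query,
$$
\Omega(d^{\gamma_{\rm flow}})\le\Delta_d\le\Lambda_d\le d^{\gamma_{\rm cut}},
\qquad \gamma_{\rm cut}\le2\gamma_{\rm flow}.\qquad ■
$$

In particular, $\gamma$ can always be approximated within a factor of two in polynomial time. The theorem also shows that RB's criterion cannot be relaxed by tolerating a fixed error.

**Corollary 3.3.** If a query fails RB's criterion, then every agent has worst-case total variation error at least $1-O(1/d)$. ■

Our first main result identifies when each bound is the answer.

**Theorem 3.4 (Exact exponents).**

1. Suppose the query has one treatment $X$, and no c-component contains two proper descendants of $X$. Then $\Lambda_d\le d^{\gamma_{\rm flow}}$ for every $d$. Hence $\Delta_d$ and $\Lambda_d$ are $\Theta(d^{\gamma_{\rm flow}})$.
2. Suppose every two duplicated variables are joined by a bidirected edge. Then $\Delta_d$ and $\Lambda_d$ are $\Theta(d^{\gamma_{\rm cut}})$.
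3. Suppose the query has at most two worlds. Then $\gamma_{\rm flow}=\gamma_{\rm cut}$, so $\Delta_d$ and $\Lambda_d$ are $\Theta(d^{\gamma_{\rm cut}})$ for every pattern of confounding. ■

Part 1 covers all Markovian diagrams and allows confounding among pre-treatment variables. Together, parts 1 and 2 say that for one treatment, unrestricted confounding exchanges the maximum and the minimum. In all three cases, Prop. 2.3 shows that the best worst-case overlap, given all experimental knowledge, is $\Theta(d^{-\gamma})$.

**Example 2 (Matchings and covers).** Let $H$ be a graph without isolated vertices. Take a feature $A_e$ with parent $X$ for each edge $e$, and an outcome $Y^i$ with parents $\{A_e:e\ni i\}$ for each vertex $i$. Query $(Y^i_{x_i})_i$ with distinct values $x_i$.

Each $A_e$ has one copy for each endpoint of $e$. A selection omits one of them, and $\rho$ counts the distinct endpoints of the omitted copies. So $\gamma_{\rm cut}$ is the vertex cover number of $H$. The flow program maximizes $\sum_{e=ij}\min(\varphi_{e,i},\varphi_{e,j})$ subject to $\sum_{e\ni i}\varphi_{e,i}\le1$. So $\gamma_{\rm flow}$ is the fractional matching number.

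Computing $\gamma$ is therefore NP-hard in case 2. For the complete graph on $n$ vertices, confounding raises $\gamma$ from $n/2$ to $n-1$, so the factor two in Thm. 3.2 cannot be lowered. Example 1 is the case $n=3$. ■

## 4 Applications: limits on sampling and on computation

### 4.1 Approximate sampling: a few ordinary units suffice

Consider a query with one treatment $X$ and $m$ worlds. The *trunk* consists of the nodes whose variables are not proper descendants of $X$. The other nodes split into *branches* $\mathcal N^1,\dots,\mathcal N^m$, one for each world.

> **Algorithm 1: SPLICE**
>
> 1. Observe one unit and record its trunk values $\mathbf z$.
> 2. For each world $j$, select a fresh unit. Set its trunk variables to $\mathbf z$, except that $X$ is set to the value prescribed by world $j$ if there is one. Read the outputs in branch $j$.
> 3. Return these readings together with the outputs in the trunk.

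**Theorem 4.1 (Optimality).** For a Markovian diagram and a query with one treatment, the output law $Q$ of SPLICE satisfies $\mathrm{KL}(P\|Q)\le\gamma_{\rm flow}\log d$ in every model. Its overlap with the target $P$ is at least $\frac12d^{-\gamma_{\rm flow}}$.

Every agent has worst-case divergence at least $\gamma_{\rm flow}\log d-O(1)$ and worst-case overlap $O(d^{-\gamma_{\rm flow}})$. ■

SPLICE uses $m+1$ units and only ordinary interventions. In this setting, all further experimental power improves the worst-case overlap by at most a constant factor.

### 4.2 Three worlds: no complete algorithm

One might expect a general formula that interpolates between the cases of Thm. 3.4. Our second main result rules out any algorithm that compares $\gamma$ exactly with a given integer.

**Theorem 4.2 (Undecidability).** No algorithm decides whether $\gamma=\gamma_{\rm cut}$. This holds within each of the following families.

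- (a) The diagram is Markovian, and the worlds set two treatments $(X,X')$ to $(0,0)$, $(1,0)$ and $(0,1)$.
- (b) Every c-component has at most two variables, and the worlds set one treatment $X$ to $0$, $1$ and $2$. ■

Thus neither hypothesis of Thm. 3.4(1) can be dropped, and "two" cannot be replaced by "three" in Thm. 3.4(3).

The proof builds a query that hides as much as possible only if a communication network works. A *unicast network* is a directed acyclic graph with $k$ parentless sources $C_i$ and $k$ other, childless, sinks $T_i$, in which every node is an ancestor of a sink. A *code* gives each non-source node a function from its parents' symbols to $\mathbb Z_d$. Let $p_d$ be the largest probability, over codes, that $T_i=C_i$ for all $i$, when the sources are independent and uniform.

Treat the nodes of the network as variables, and attach the following for each $i$.

**Construction (a).** Add the edges
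$$
X\to A_i,\quad X'\to C_i,\quad \{A_i,C_i\}\to B_i,\quad \{A_i,T_i\}\to Y_i,\quad \{A_i,C_i\}\to Z_i .
$$
Query all $B_i$ in world $(0,0)$, all $Y_i$ in world $(1,0)$, and all $Z_i$ in world $(0,1)$.

**Construction (b).** Give $X$ the children $A_i,\tilde A_i,C_i,\tilde C_i$, with $A_i\leftrightarrow\tilde A_i$ and $C_i\leftrightarrow\tilde C_i$. Add the edges
$$
\{A_i,\tilde A_i\}\to A_i',\qquad \{C_i,\tilde C_i\}\to C_i',
$$
$$
\{\tilde A_i,\tilde C_i\}\to B_i,\qquad \{A_i',T_i\}\to Y_i,\qquad \{A_i,C_i'\}\to Z_i .
$$
Query all $B_i$ in world $0$, all $Y_i$ in world $1$, and all $Z_i$ in world $2$.

**Theorem 4.3 (Hiding simulates network coding).** In both constructions $\gamma_{\rm cut}\le2k$, and for all $d\ge3$,
$$
p_d\ \le\ \Lambda_d/d^{2k}\ \le\ p_d^{1/(23k^2)} .\qquad ■
$$

Forcing a network to deliver keys so that they cancel is an idea from secure network coding (Chan and Grant, 2008; Huang et al., 2018). There, a key cancels at a node that receives both the key and the padded message. That cannot happen here, because no node descends from two copies of one variable. Our constructions force the cancellation across three worlds.

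## 5 Conclusion

Realizability depends only on whether a variable is duplicated. The amount that a non-realizable query can hide also depends on bottlenecks and on confounding. We determined its exponent for two worlds, for one unconfounded treatment, and for unrestricted confounding. A linear program always gives the exponent within a factor of two, while determining it exactly is undecidable with three worlds.

# Appendices

## A Discussion

**Origins of the techniques.** Hiding a counterfactual behind uniform noise is standard in proofs of non-identification (Shpitser and Pearl, 2007). The proof of Thm. 3.4(2) combines coset coding (Ozarow and Wyner, 1984; Cai and Yeung, 2011) with generic linear network codes (Koetter and Médard, 2003). The proof of Thm. 3.4(1) applies Hölder's inequality one mechanism at a time, as in Finner (1992). We apply it to the value functions of control problems, which experiments determine and which respect internal bottlenecks.

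**Undecidability.** Li (2023) proved that exact solvability of networks is undecidable. An exponent calls for an asymptotic statement, so we start from Yashfe (2025). Lemma D.2 adapts known reductions from matroids to index coding (El Rouayheb et al., 2010; Blasiak et al., 2011) and a message-splitting idea (Maleki et al., 2014). The new step is Thm. 4.3.

**Positivity.** Replace each mechanism independently, with probability $\epsilon$, by a uniformly random constant. This preserves indistinguishability and makes the observational distribution positive. Every probability stays at least $(1-\epsilon)^{|\mathbf V|}$ times its old value. Hence restricting to positive models does not change $\Lambda_d$.

**Limitations.** The results concern the worst class, and particular data can be much more informative. The upper bounds hold for every $d$, but the general lower bounds lose constants and say little for binary variables. We do not treat nested queries. Thm. 4.2 does not exclude computable approximations of $\gamma$ within factors smaller than two.

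## B Basic facts

We use the following standard results (Schrijver, 2003).

- By Menger's theorem, $\rho(A)$ is the largest number of node-disjoint paths from $A$ to the outputs.
- The function $\rho$ is the rank function of a matroid (a gammoid). Its independent sets are the sets of starting points of such paths.
- The polytope $\mathcal P$ is the convex hull of the indicator vectors of the independent sets.

Let $\lambda$ range over vectors that restrict to a probability vector on each non-empty $\mathcal N_V$. The extreme points of this set are the indicators of selections. The minimax theorem therefore gives a $\lambda^*$ with
$$
\gamma_{\rm flow}=\max_{\varphi\in\mathcal P}\sum_\nu(1-\lambda^*_\nu)\varphi_\nu .\tag{1}
$$

**Lemma B.1.** The law of an agent's transcript depends only on the class.

*Proof.* The probability of a finite transcript is a product of the agent's choice probabilities and one factor for each unit. That factor is the probability of an event $\bigcap_V\{f_V(a_V,\mathbf U_V)=v\}$, in which each mechanism occurs at most once. This is a marginal of a run law. ∎

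*Proof of Proposition 2.3.* For part 1, let $Q$ be proportional to the tight upper bounds. Then $P\le\Lambda_dQ$, which gives both claims. For part 2, the agent has the same output law $Q$ in all $\Delta_d$ models. One of their disjoint supports has $Q$-probability at most $1/\Delta_d$. ∎

**Lemma B.2 (Cuts).** Suppose $S$ meets every path from $A$ to an output. Then the outputs can be computed from the values on $S$ by evaluating only nodes outside $A\cup S$, each at most once.

*Proof.* Let $J$ be the set of nodes with a path to an output that avoids $S$. It is disjoint from $A\cup S$. Every output, and every parent of a node in $J$, lies in $J\cup S$. Evaluate $J$ in topological order. ∎

Copies of a variable share one mechanism. The next lemma lets us program them separately, at the cost of a constant factor in $d$. Let $d_0$ exceed every constant in the query.

**Lemma B.3 (Tags).** Let $\Sigma$ be an alphabet with $|\mathcal N||\Sigma|\le d-d_0$. Give each node a fixed rule $y_\nu=g_\nu(y_{\mathrm{pa}(\nu)},\varepsilon_\nu)\in\Sigma$. Let the law of $(\varepsilon_\nu)_\nu$ depend on a parameter $\theta$, in such a way that its marginal on each selection does not. Assume one of the following.

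- The blocks $(\varepsilon_\nu)_{\nu\in\mathcal N_V}$ are independent.
- The duplicated variables form a bidirected clique, and $\varepsilon_\nu$ is constant for all other variables.

Then there are indistinguishable models $\mathcal M_\theta$, compatible with $\mathcal G$, in which each node $\nu$ takes the value $(\nu,y_\nu)$.

*Proof.* Identify the pairs $(\nu,y)$ with distinct elements of $\{d_0,\dots,d-1\}$, and call $\nu$ the tag. An input to $f_V$ *matches* a copy $\nu$ if it agrees with every constant argument of $\nu$, and carries the tag $\eta$ wherever $\nu$ has the node $\eta$ as argument. Distinct copies differ in some argument, so an input matches at most one copy.

On an input that matches $\nu$, let $f_V$ apply $g_\nu$ and attach the tag $\nu$. On other inputs let it return $0$. Induction gives the claimed node values, and either assumption gives compatibility. A run law involves only the $\varepsilon_\nu$ of matched copies. These lie in one selection, so the run law does not depend on $\theta$. ∎

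## C Proofs for Section 3

### C.1 Theorem 3.2 and Corollary 3.3

*Upper bound.* Take a selection $\mathcal T$ and a set $S$ of size $\gamma_{\rm cut}$ that meets every path from $\mathcal N\setminus\mathcal T$ to an output. For each $s\in\mathbb Z_d^S$, perform the computation of Lemma B.2 starting from $s$. It runs each mechanism at most once, so the law $Q_s$ of its result depends only on the class.

On every unit, the true values on $S$ produce the true outputs. Thus $P^{\mathcal M}(\mathbf w)\le\sum_sQ_s(\mathbf w)$. Summing over $\mathbf w$ gives $\Lambda_d\le d^{|S|}$.

*Lower bound.* Take a rational optimal $\varphi$, and write it as the average of the indicators of $s$ independent sets. This gives $s$ systems of disjoint paths to the outputs. In total, $n_\nu=s\varphi_\nu$ of the paths start at $\nu$. Use $\Sigma=\mathbb Z_q^s$, with $q$ as large as Lemma B.3 allows, so $q^s=\Omega(d)$. The $\ell$th system forwards symbols along its paths in coordinate $\ell$.

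For each $V$, choose a copy $\nu_V$ that maximizes $n_\nu$, and draw independent uniform symbols $R_{V,1},\dots,R_{V,n_{\nu_V}}$. On the $i$th path from $\nu\in\mathcal N_V$, send
$$
\varepsilon_{\nu,i}=R_{V,i}+\theta_{\nu,i},\qquad\text{where }\theta_{\nu_V,i}=0 .
$$
The blocks are independent and each $\varepsilon_\nu$ is uniform, so Lemma B.3 applies. The outputs reveal every $\varepsilon_{\nu,i}$, and hence $\theta$. The number of parameters $\theta$ is $q^{s\gamma_{\rm flow}}=\Omega(d^{\gamma_{\rm flow}})$.

*Factor two.* Let $\mathcal T$ select a copy with largest $\lambda^*_\nu$ for each variable. Every other copy has $\lambda^*_\nu\le\frac12$. By (1), $\gamma_{\rm flow}\ge\frac12\rho(\mathcal N\setminus\mathcal T)\ge\frac12\gamma_{\rm cut}$.

*Corollary 3.3.* All ancestors of a node are evaluated in one world. So two copies of a variable have no common descendant, and their paths to the outputs are disjoint. Sending unit flow from both shows $\gamma_{\rm flow}\ge1$. Apply Prop. 2.3(2). ∎

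### C.2 Theorem 3.4(1)

We use the trunk and branches of Sec. 4.1. Each trunk variable has one copy, and the parents of trunk nodes lie in the trunk. A proper descendant of $X$ has different expressions in different worlds. So the branches are disjoint, no edge leaves a branch, and no variable repeats within a branch. In particular, $\rho$ is additive over branches.

**Step 1: condition on the trunk.** Fix a class and a trunk value $\mathbf z$ of positive probability. List the proper descendants of $X$ in topological order as $V_1,\dots,V_n$. Let $R_i=f_{V_i}(\cdot,\mathbf U_{V_i})$ be their random response functions.

The event that the trunk equals $\mathbf z$ prescribes one input and one output for each trunk mechanism. Hence $P(\mathbf z)$ and the kernels
$$
K_i(v\mid a)=P(R_i(a)=v\mid\mathbf z)
$$
are determined by run laws. The event is an intersection of events, one for each c-component, and the $V_i$ lie in different c-components. So the $R_i$ are independent given $\mathbf z$.

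**Step 2: control problems.** Fix a branch $j$, a set $A\subseteq\mathcal N^j$, and a target $\mathbf w_j$ for the outputs in that branch. Visit the nodes of the branch in order. At a node in $A$, a controller who sees the earlier values chooses the value. At any other node the value is drawn from its kernel. Let $F_{j,A}(\mathbf w_j)$ be the largest probability of reaching the target. It depends only on the class and on $\mathbf z$.

Realize the random moves using the $R_i$. For fixed $(R_i)_i$, Lemma B.2 shows that at most $d^{\rho(A)}$ targets can be reached by any choices. Taking expectations gives
$$
\sum_{\mathbf w_j}F_{j,A}(\mathbf w_j)\le d^{\rho(A)} .\tag{2}
$$

**Step 3: weights.** Let $t$ be uniform on $(0,1)$. Put $A_t=\{\nu:\lambda^*_\nu<t\}$ and $\alpha_{j,A}=\Pr(A_t\cap\mathcal N^j=A)$. Then $\sum_A\alpha_{j,A}=1$, and
$$
\sum_{A\not\ni\nu}\alpha_{j,A}=\lambda^*_\nu\qquad(\nu\in\mathcal N^j).\tag{3}
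$$
The sets $A_t$ are nested and avoid the trunk. Extending bases along this chain gives an independent set $I$ with $|I\cap A_t|=\rho(A_t)$ for all $t$. By (1),
$$
\sum_{j,A}\alpha_{j,A}\,\rho(A)=\mathbb E\,\rho(A_t)=\sum_{\nu\in I}(1-\lambda^*_\nu)\le\gamma_{\rm flow}.\tag{4}
$$

**Step 4: a bound on each outcome.** We claim that every model in the class satisfies
$$
P(\mathbf w_1,\dots,\mathbf w_m\mid\mathbf z)\le\prod_{j,A}F_{j,A}(\mathbf w_j)^{\alpha_{j,A}},\tag{5}
$$
where factors of weight zero are omitted.

Let $G_i^{j,A}$ be the optimal success probability in problem $(j,A)$ after the copies of $V_1,\dots,V_i$ have been visited. Evaluate it at the unit's true counterfactual values, so that it is a function of $R_1,\dots,R_i$. Then $G_0^{j,A}=F_{j,A}(\mathbf w_j)$, and $G_n^{j,A}$ indicates that branch $j$ has outputs $\mathbf w_j$. At stage $i$ there are three cases.

- If $V_i$ has no copy in branch $j$, then $G_i^{j,A}=G_{i-1}^{j,A}$.
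- If its copy lies in $A$, then $G_i^{j,A}\le G_{i-1}^{j,A}$, because the controller maximizes.
- Otherwise, $\mathbb E[G_i^{j,A}\mid R_{<i},\mathbf z]=G_{i-1}^{j,A}$.

By (3), the weights of the factors in the third case sum to at most one. Hölder's inequality therefore gives
$$
\mathbb E\Big[\prod_{j,A}(G_i^{j,A})^{\alpha_{j,A}}\ \Big|\ R_{<i},\mathbf z\Big]\le\prod_{j,A}(G_{i-1}^{j,A})^{\alpha_{j,A}} .
$$
This holds however the responses of $R_i$ to different inputs are coupled. Iterating proves (5).

**Step 5: sum.** The right side of (5) is the same throughout the class. By Hölder's inequality, (2) and (4), its sum over all targets is at most
$$
\prod_{j,A}\Big(\sum_{\mathbf w_j}F_{j,A}(\mathbf w_j)\Big)^{\alpha_{j,A}}\le d^{\gamma_{\rm flow}} .
$$
The trunk outputs are determined by $\mathbf z$. Averaging over $\mathbf z$ gives $\Lambda_d\le d^{\gamma_{\rm flow}}$, and Thm. 3.2 gives the matching lower bound. ∎

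### C.3 Theorem 3.4(2)

Let $k=\gamma_{\rm cut}$, and let $D$ be the set of copies of duplicated variables. By Bertrand's postulate, Lemma B.3 allows $\Sigma=\mathbb F_q$ for a prime $q=\Omega(d)$. Set
$$
y_\nu=\varepsilon_\nu+\sum_{\eta\to\nu}c_{\eta\nu}y_\eta,\qquad\text{with }\varepsilon_\nu=0\text{ for }\nu\notin D .
$$
Apply a matrix $M$ with $k$ rows to the vector of outputs. The result is $L\varepsilon_D$, where the entries of $L$ are polynomials in $c$ and $M$.

For each selection $\mathcal T$, there are $k$ disjoint paths from $D\setminus\mathcal T$ to the outputs. Set $c=1$ on their edges and $c=0$ elsewhere, and let $M$ pick out their endpoints. The submatrix of $L$ indexed by their starting points is then the identity. So its determinant is a nonzero polynomial over $\mathbb F_q$.

The product of these determinants over all $\mathcal T$ has degree bounded independently of $q$. For large $q$ it is nonzero at some $(c,M)$, which we fix.

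For $\theta\in\mathbb F_q^k$, draw $\varepsilon_D$ uniformly subject to $L\varepsilon_D=\theta$. For every $\mathcal T$, each value of $\varepsilon_{D\cap\mathcal T}$ has exactly $q^{|D\setminus\mathcal T|-k}$ completions. So this marginal is uniform, and Lemma B.3 applies. The outputs determine $\theta$, hence $\Delta_d\ge q^k=\Omega(d^k)$. Thm. 3.2 gives the upper bound. ∎

### C.4 Theorem 3.4(3)

Let $E$ be the set of duplicated variables. Each $V\in E$ has copies $V^1\ne V^2$. For $A\subseteq E$, write $A^j=\{V^j:V\in A\}$. Since all ancestors of a node are evaluated in one world, $E^1$ and $E^2$ have no common descendant. Hence $\rho(A^1\cup B^2)=\rho(A^1)+\rho(B^2)$, and
$$
\gamma_{\rm cut}=\min_{A\subseteq E}\big[\rho(A^1)+\rho((E\setminus A)^2)\big].
$$
By Edmonds' matroid intersection theorem (Schrijver, 2003), this minimum is the largest size of a set $I\subseteq E$ for which both $I^1$ and $I^2$ are independent. The indicator of $I^1\cup I^2$ lies in $\mathcal P$, and every selection omits $|I|$ of its nodes. So $\gamma_{\rm flow}\ge\gamma_{\rm cut}$. The reverse inequality holds by definition. ∎

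## D Proofs for Section 4

### D.1 Theorem 4.1

Condition on $\mathbf z$ as in C.2, and let $\mathbf W_j$ be the outputs in branch $j$. Since the diagram is Markovian, SPLICE samples the product of their conditional laws. The conditional divergence is therefore $\sum_jH(\mathbf W_j)-H(\mathbf W_1,\dots,\mathbf W_m)$.

For the copy $\nu$ of $V_i$ in branch $j$, put $\varphi_\nu=I(R_i;\mathbf W_j\mid R_{<i})/\log d$. Put $\varphi=0$ on the trunk. For $A\subseteq\mathcal N^j$, write $R_A$ for the corresponding response functions and $R_{-A}$ for the others. Independence, the chain rule and Lemma B.2 give
$$
\varphi(A)\log d\le I(R_A;\mathbf W_j\mid R_{-A})\le\rho(A)\log d .
$$
So $\varphi\in\mathcal P$. The chain rule also gives
$$
\sum_jH(\mathbf W_j)=\varphi(\mathcal N)\log d,\qquad
H(\mathbf W_1,\dots,\mathbf W_m)\ge\sum_V\max_{\nu\in\mathcal N_V}\varphi_\nu\,\log d .
$$
The conditional divergence is thus at most $\gamma_{\rm flow}\log d$. By convexity, so is $\mathrm{KL}(P\|Q)$.

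The overlap is at least $\frac12e^{-\mathrm{KL}(P\|Q)}$ by the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). The limits on other agents follow from Thm. 3.2 and Prop. 2.3(2). ∎

### D.2 Theorem 4.3

We treat the two constructions together. Name the arguments of the outputs by
$$
B_i\leftarrow(\tilde a_i,\tilde c_i),\qquad Y_i\leftarrow(a_i',t_i),\qquad Z_i\leftarrow(a_i,c_i').
$$
Let $\mathbf n$ be the vector of network values in the world of $Y$. It includes the sources $c_i$ and the sinks $t_i$. In (a), $\tilde a_i=a_i$ and $\tilde c_i=c_i$. A letter without an index denotes the vector over all $i$, and $W=(B,Y,Z)$. Both constructions have two properties.

- **(P1)** The $2k$ *blocks* $(a_i,\tilde a_i,a_i')$ and $(c_i,\tilde c_i,c_i')$ are independent. The other network nodes and the outputs are generated from their parents with independent noise, by kernels that depend only on the class.
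- **(P2)** The laws of $(a_i,\tilde a_i)$, of $a_i'$, of $(c_i,\tilde c_i)$ and of $c_i'$ depend only on the class, because each can be sampled without repeating a mechanism.

Select the copies $a_i,\tilde a_i,c_i,\tilde c_i$ of the duplicated variables. Every path from an omitted copy to an output meets some $a_i'$ or $c_i'$. So $\gamma_{\rm cut}\le2k$.

**Lower bound.** For $\theta,\theta'\in\mathbb Z_d^k$, we arrange that $a=\tilde a$ and $c=\tilde c$ are independent and uniform, with $a'=a+\theta$ and $c'=c+\theta'$. Below, $r_i$ and $u_i$ are independent uniform exogenous symbols.

In (a), let $A_i=r_i+\theta_i\mathbb 1[X=1]$. Treat $C_i$ likewise, using $X'$, $\theta_i'$ and fresh noise.

In (b), let $A_i$ and $\tilde A_i$ return $r_i$ on every input other than $1$. On input $1$, let $A_i$ return $u_i$ and let $\tilde A_i$ return $r_i+\theta_i-u_i$. Put $A_i'=A_i+\tilde A_i$. One run of the pair gives $(r_i,r_i)$ if neither input is $1$, and a uniform pair otherwise. Treat the $C$ variables likewise, with the special input $2$.

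Run an optimal code on the network, and let each output be the sum of its two arguments. The resulting models are indistinguishable. When the code succeeds, $Y=B+\theta$ and $Z=B+\theta'$. Also $B=a+c$ is uniform and independent of success. So each of the $d^{3k}$ outcomes has probability at least $p_dd^{-k}$ in one of the models. This gives $\Lambda_d\ge p_dd^{2k}$.

**Upper bound.** We extract a code from an arbitrary class, using the following lemma.

**Lemma D.1.** Suppose $\mathrm{KL}(\mu\|Q)\le\delta$.

1. If $\xi\perp\eta\mid\zeta$ under $Q$, then $I_\mu(\xi;\eta\mid\zeta)\le\delta$.
2. If under $Q$ the variable $\xi$ is uniform on $N$ values and independent of $\zeta$, then $H_\mu(\xi\mid\zeta)\ge\log N-\delta$.

*Proof.* In part 1, the chain rule gives $\delta\ge\mathbb E_\mu[-\log Q(\xi\mid\zeta)]-H_\mu(\xi\mid\eta,\zeta)$. The first term is at least $H_\mu(\xi\mid\zeta)$. For part 2, take $\eta$ constant; the first term is then $\log N$. ∎

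Fix a class, and choose a model $P_w$ in it for each outcome $w$. We may assume that the sum below is positive. Define $\delta$ by
$$
\sum_wP_w(W=w)=d^{2k}e^{-\delta}.
$$
It suffices to show that $p_d\ge e^{-23k^2\delta}$.

Let $v$ list the values of the blocks, of $\mathbf n$, and of the outputs $w=(b,y,z)$. Define the probability distribution
$$
\mu(v)=e^{\delta}d^{-2k}P_w(v),
$$
where $w$ is the output part of $v$. All entropies below refer to $\mu$. Put $L=k\log d$.

We compare $\mu$ with three distributions. Under $Q_1$, the vectors $(a,\tilde a)$ and $(c,\tilde c)$ have their laws from (P2), $a'$ and $c'$ are uniform, and these four are independent. The remaining nodes follow their kernels. Then
$$
\mu(v)/Q_1(v)=e^\delta P_w(a',c'\mid a,\tilde a,c,\tilde c).
$$
Take expected logarithms. Since cross-entropy is at least entropy,
$$
\mathrm{KL}(\mu\|Q_1)+H(a',c'\mid a,\tilde a,c,\tilde c,W)\le\delta .\tag{6}
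$$
In particular $\delta\ge0$. Next put
$$
Q_2(v)=d^{-2k}P_w(\text{blocks},\mathbf n,z),\qquad Q_3(v)=d^{-2k}P_w(\text{blocks},\mathbf n,y).
$$
By (P1) and (P2), the law of $Z$ and the law of $(\mathbf n,Y)$ are the same in all the models. So $Q_2$ and $Q_3$ are probability distributions. Both are at least $e^{-\delta}\mu$ pointwise, so $\mathrm{KL}(\mu\|Q_2)$ and $\mathrm{KL}(\mu\|Q_3)$ are at most $\delta$.

**Step 1: the primed values can be decoded locally.** Under $Q_1$, $a_i'$ is independent of all other coordinates given $(Y_i,t_i)$. The same holds for $c_i'$ given $(Z_i,a_i)$. Lemma D.1(1) and (6) give
$$
H(a_i'\mid Y_i,t_i)\le2\delta,\qquad H(c_i'\mid Z_i,a_i)\le2\delta .\tag{7}
$$
By Lemma D.1(2), both $H(a'\mid\mathbf n)$ and $H(c'\mid a)$ are at least $L-\delta$. Using $H(Y\mid\mathbf n)\ge I(Y;a'\mid\mathbf n)$ and $H(Z\mid a)\ge I(Z;c'\mid a)$, we get
$$
H(Y\mid\mathbf n)\ge L-(2k+1)\delta,\qquad H(Z\mid a)\ge L-(2k+1)\delta .\tag{8}
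$$

**Step 2: the outputs reveal little about the network.** Under $Q_3$, $(B,Z)$ is uniform and independent of $(\mathbf n,Y)$. With Lemma D.1(2) and (8), this gives $H(W\mid\mathbf n)\ge3L-(2k+2)\delta$. Since $H(W)\le3L$,
$$
I(W;\mathbf n)\le(2k+2)\delta .\tag{9}
$$

**Step 3: the outputs reveal little about $a'$.** The marginal of $Q_2$ on $(a,a',W)$ is $d^{-2k}P_w(a,a')P(z\mid a)$. Here $P(z\mid a)$ is common to the class, by (P1) and (P2). Define $Q_4(a,a',w)=d^{-3k}P_w(a,a')$. By (8),
$$
\mathrm{KL}(\mu_{a,a',W}\|Q_4)\le\delta+L+\mathbb E_\mu\log P(Z\mid a)\le\delta+L-H(Z\mid a)\le(2k+2)\delta .
$$
Under $Q_4$, $a'$ is independent of $W$, by (P2). So $I(a';W)\le(2k+2)\delta$. Together with $H(a')\ge L-\delta$, this yields
$$
H(a'\mid W)\ge L-(2k+3)\delta,\qquad H(a_i'\mid W)\ge\log d-(2k+3)\delta .\tag{10}
$$

**Step 4: each sink nearly determines its source.** Given $W=w$, the distribution $Q_2$ is $P_w$ conditioned only on $Z=z$. Each $Z_i$ depends only on the two blocks with index $i$. So these pairs of blocks remain independent across $i$, and the network is still generated from $c$ by its kernels. Thus $a_i'\perp t_i\mid(c_i,W)$ under $Q_2$.

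By Lemma D.1(1) and (7), $H(a_i'\mid c_i,W)\le3\delta$. With (10), this gives
$$
H(c)\ge I(c;a'\mid W)\ge L-(5k+3)\delta ,\tag{11}
$$
and also
$$
H(c_i\mid a_i',W)=H(c_i\mid W)+H(a_i'\mid c_i,W)-H(a_i'\mid W)\le(2k+6)\delta .
$$
By (7), $H(c_i\mid t_i,W)\le(2k+8)\delta$. By (9),
$$
H(c_i\mid t_i)\le(4k+10)\delta .\tag{12}
$$

**Step 5: the code.** Feed uniform sources through the network kernels, whose product we write as $K(\mathbf n\mid c)$. Let sink $i$ then replace its value $t_i$ by a draw from $\mu(c_i\mid t_i)$. This is a randomized code, so its success probability is at most $p_d$. Jensen's inequality gives
$$
p_d\ge\sum_{\mathbf n}d^{-k}K(\mathbf n\mid c)\prod_i\mu(c_i\mid t_i)
\ge\exp\Big(H(c)-L-\mathbb E_\mu\log\frac{\mu(\mathbf n\mid c)}{K(\mathbf n\mid c)}-\sum_iH(c_i\mid t_i)\Big).
$$
The expectation is at most $\mathrm{KL}(\mu\|Q_1)\le\delta$. By (11) and (12), the exponent is at least $-(4k^2+15k+4)\delta\ge-23k^2\delta$. ∎

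### D.3 Theorem 4.2

Let $\overline{\Gamma^*}$ be the closure of the set of entropy functions $A\mapsto H(\xi_A)$ of finite random variables $(\xi_e)_{e\in E}$. It is a convex cone (Yeung, 2008). A matroid on $E$ is *almost entropic* if its rank function lies in $\overline{\Gamma^*}$. We use the following result.

**Theorem (Yashfe, 2025, Thm. 1 in its matroid form).** No algorithm decides whether a finite matroid is almost entropic.

**Lemma D.2.** From a finite matroid one can compute a unicast network such that $\limsup_d\log_dp_d=0$ if and only if the matroid is almost entropic.

*Proof.* Let the matroid have rank $r$ and $n\ge1$ elements. Let $\Phi$ be the set of pairs $(S,e)$ with $e$ in the closure of $S$, and let $k=|\Phi|$. Take one source for each pair. The sources with second component $e$ form *group* $e$, which has size $k_e\ge1$. Add the following nodes.

- For each $e$, a node $z_e$ whose parents are group $e$.
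- Nodes $\beta=(\beta_1,\dots,\beta_{n-r})$, each with all the $z_e$ as parents.
- For each $(S,e)$, a sink whose parents are $\beta$, $z_S$, and the other sources of group $e$.

*Suppose the matroid is almost entropic.* Given $\epsilon>0$, choose $(\xi_e)$ with rational probabilities whose entropies, in bits, are within $\epsilon$ of the ranks. For large suitable $N$, consider all sequences of length $N$ whose empirical distribution is the law of $\xi$. Standard type counting gives three facts.

- There are at least $2^{N(r-\epsilon)-o(N)}$ such sequences.
- Component $e$ takes at most $d=\lceil2^{N(1+\epsilon)}\rceil$ values, which we name by elements of $\mathbb Z_d$.
- For $(S,e)\in\Phi$, each value on $S$ is compatible with at most $2^{2\epsilon N}$ values at $e$.

Number those compatible values, and label each sequence by its $k$ numbers. The most frequent label defines a set $\mathcal Z\subseteq\mathbb Z_d^E$ on which $z_S$ determines $z_e$ for every $(S,e)\in\Phi$. We have $|\mathcal Z|\ge2^{N(r-\epsilon-2k\epsilon)-o(N)}$. Also $|\mathcal Z|\le d^r$, because a basis determines all components.

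In expectation, $d^{n-r}$ independent uniform translates of $\mathcal Z$ cover a fraction at least $1-e^{-|\mathcal Z|/d^r}\ge|\mathcal Z|/(2d^r)$ of $\mathbb Z_d^E$. Fix translates that cover this much.

Let $z_e$ be the sum of group $e$, so that $z$ is uniform. Let $\beta$ name a translate containing $z$, if there is one. In that case sink $(S,e)$ recovers $z_e$, and then its own source. So $p_d\ge|\mathcal Z|/(2d^r)$. Letting $N\to\infty$ and then $\epsilon\to0$ gives $\limsup\log_dp_d=0$.

*Conversely,* take a code with success probability $e^{-\delta}$, and draw the sources uniformly from the set on which it succeeds. Their entropy is $k\log d-\delta$.

Fix $(S,e)\in\Phi$. Distinguish one source in each group, choosing $(S,e)$ in group $e$. Let $s_f^-$ be the remaining sources in group $f$. The distinguished source of group $f$ is a function of $(z,s_f^-)$, so
$$
k\log d-\delta\le H(z)+\sum_fH(s_f^-\mid z).
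$$
The terms on the right are at most $n\log d$ and $(k_f-1)\log d$ respectively, and these maxima sum to $k\log d$. So each term is within $\delta$ of its maximum. In particular, $H(z)\ge n\log d-\delta$ and $I(s_e^-;z)\le\delta$.

Since the sink decodes correctly, $z_e$ is a function of $(\beta,z_S,s_e^-)$. Since $\beta$ is a function of $z$,
$$
H(z_e\mid z_S,\beta)=I(z_e;s_e^-\mid z_S,\beta)\le I(z;s_e^-)\le\delta .
$$

The function $A\mapsto H(z_A\mid\beta)/\log d$ lies in the convex cone $\overline{\Gamma^*}$. Take a limit point $h$ along codes with $\delta/\log d\to0$. It satisfies $h(\{e\})\le1$ and $h(E)\ge r$, and $h(S\cup\{e\})=h(S)$ for all $(S,e)\in\Phi$.

Thus $h$ is unchanged by taking closures, and every basis has $h$-value $r$. By subadditivity, $h(I)=|I|$ for every independent set $I$. Any set lies between one of its maximal independent subsets and the closure of that subset. So $h$ is the rank function. ∎

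*Proof of Theorem 4.2.* Apply either construction to the network of Lemma D.2. By Thm. 4.3, $\gamma=2k$ if and only if $\limsup_d\log_dp_d=0$, that is, if and only if the matroid is almost entropic. Moreover $\gamma\le\gamma_{\rm cut}\le2k$, and $\gamma_{\rm cut}$ is computable. An algorithm deciding $\gamma=\gamma_{\rm cut}$ would therefore decide $\gamma=2k$, contradicting Yashfe's theorem. ∎
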